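\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{tcolorbox}
\tcbuselibrary{breakable}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\tcbset{stmt/.style={breakable,colback=black!1,colframe=black!60,boxrule=0.5pt,arc=2mm}}
\tcolorboxenvironment{theorem}{stmt}
\tcolorboxenvironment{lemma}{stmt}
\tcolorboxenvironment{assumption}{stmt}
\tcolorboxenvironment{definition}{stmt}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\HK}{\mathcal H}
\newcommand{\Gen}{\mathcal G}
\newcommand{\Mix}{\mathcal M}
\newcommand{\Lag}{\mathcal L}
\newcommand{\Risk}{\mathcal R}
\newcommand{\RV}{\mathbf R}
\newcommand{\Img}{\mathcal Z}
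\newcommand{\Sd}{\mathcal S}
\newcommand{\Bn}{\mathcal B_{Q_n}}
\newcommand{\gap}{\eps^\star_\infty}
\newcommand{\Ouc}{\Omega_{\mathrm{uc}}(\delta)}
\newcommand{\Ofbl}{\Omega_{\mathrm{fbl}}}
\newcommand{\nuc}{n_{\mathrm{uc}}(\delta)}
\newcommand{\nrad}{n_{\mathrm{rad}}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hphi}{\widehat\phi}
\newcommand{\hd}{\widehat d}
\newcommand{\hr}{\widehat r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Universal Learnability under Constraints:\\ A Short Proof through Risk Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{universal PACC learnability} theorem of Rahimi,
Pougkakiotis and Kalogerias. Their theorem says that dual empirical risk minimization over
growing balls of a dense RKHS learns the value of a nonconvex constrained problem, and returns
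predictors that are feasible and optimal up to a population constant, the
\emph{closure--realization gap}. We obtain all six parts, with the same hypotheses, residuals
and explicit sample threshold. The argument takes place in the bounded, finite-dimensional set
of risk vectors. A variance computation shows that the closure of this set is convex, which
gives strong duality. A finite net of the set gives convergence of the empirical dual. One
passage to the limit in the conditions defining the learner then gives every guarantee on the
predictor. The proof needs no vector measures, no weak compactness and no representation
theorem for superdifferentials. It also shows that when the dual function is differentiable on
its optimal set, exact learnability holds without the empirical recovery condition.
\end{abstract}

\section{Introduction}

Requirements such as fairness, safety and coverage are often imposed on a predictor by bounding
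several expected losses while another one is minimized. These losses may be nonconvex, and each
may have its own data distribution. A common method is \textbf{Lagrangian duality}: choose
multipliers by maximizing an empirical dual function, and then minimize the resulting weighted
loss. Its justification has two parts. The dual value must approach the constrained optimum,
and the predictor returned must nearly satisfy the constraints.

Rahimi, Pougkakiotis and Kalogerias \cite[Theorem~1]{RPK} establish both when the population
problem is posed over a reproducing kernel Hilbert space (RKHS) that is dense in $L_p$, and the
learner searches balls whose radius grows with the sample size. Their proof section contains
twelve lemmas, seven corollaries and a strong duality theorem. The last of these is drawn from
\cite{KP}, where it rests on Lyapunov-type convexity for vector measures. We know of no other
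proof of their result.

\medskip\noindent\textbf{Our approach: take limits of risk vectors.}
With $m$ constraints, the conclusions of the theorem see a predictor only through its $m+1$
risks. Since the losses are bounded, these risk vectors form a bounded subset of $\R^{m+1}$,
however large the hypothesis class is. We carry out the convexity and compactness arguments
there, where they are elementary.

\medskip\noindent The proof consists of four lemmas, which make three simplifications.
\begin{enumerate}[itemsep=3pt]
\item \textbf{Strong duality by coin tossing.} Choosing at random between two predictors on
each cell of a fine partition nearly averages their risk vectors. One separating hyperplane
then identifies all four primal and dual values (Lemmas~\ref{lem:convex}
and~\ref{lem:duality}). This replaces the duality theory imported from \cite{KP}, as well as the
disintegration and Nemytskii representation used in \cite{RPK}.

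\item \textbf{Dual convergence from a finite net.} Finitely many predictors approximate all
risk vectors, and so approximate the dual function at all multipliers at once
(Lemma~\ref{lem:net}). This replaces the weak compactness and semicontinuity analysis of the
Tikhonov complexity, and the separate convergence arguments for dual values and dual functions.

\item \textbf{Feasibility from one limit.} Multiplier, supergradient and risk vector together
form a bounded sequence in $\R^{3m+1}$. Lemma~\ref{lem:cluster} describes its cluster points,
and the subsequential and full-sequence guarantees are both read from that description. The
Levin--Valadier representation is not needed, and neither are the separate arguments for dual
maximizers, empirical feasibility and the passage to the full sequence.
\end{enumerate}

\noindent\textbf{Tools used.} Beyond elementary analysis and probability, we use separation of
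convex sets in Euclidean space and the textbook Rademacher bound for a kernel ball. The
first-order optimality condition for a concave function serves only to show that the learner
exists. Each of the three is stated where it is used, and each is also needed in the original
proof. No result of \cite{RPK} or \cite{KP} is assumed.

\subsection{Related work and scope}

\paragraph{Constrained learning.}
PACC learning and its dual analysis were developed in \cite{CR,CPCR}, and the use of
distribution-dependent thresholds follows \cite{BHMvHY}. The theorem proved here, and the
definitions in its statement, belong to \cite{RPK}. We also keep several steps of that paper:
the Slater bound on multipliers, the summable confidence levels, the limit of the supergradient
inequality, the comparison with a recovered minimizer, and continuity of probability from below.

\paragraph{Convexity of the risk image.}
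Kalogerias and Pougkakiotis \cite{KP} prove strong duality, for much more general risk
functionals, by showing that a closed image set is convex and then separating. We follow this
plan with an elementary convexity step. The variance argument in that step is the one in
Cassels' proof of the Shapley--Folkman--Starr theorem \cite{Cassels}. Related choices of signs
yield Lyapunov-type theorems in Banach spaces \cite{Kadets}.

\paragraph{Limits of sample solutions.}
Identifying cluster points is a standard route to consistency in stochastic programming; see
\cite[Chapter~5]{SDR}, and \cite{GM} for multipliers. Elenter, Chamon and Ribeiro \cite{ECR}
control the infeasibility of Lagrangian minimizers through the curvature of a dual function,
for parametrizations of strongly convex problems. Corollary~\ref{cor:smooth} is a qualitative
statement in the same spirit for sampled problems with nonconvex losses.

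\paragraph{Outline.}
Section~\ref{sec:setting} defines the problem and the learner, Section~\ref{sec:main} states the
theorem, and Section~\ref{sec:proofs} proves it. Appendix~\ref{app} checks the routine facts
behind the notation.

\section{Problem Setting}\label{sec:setting}

Let $\mathcal X$ be a subset of a Euclidean space, let $\mathcal Y$ be a finite set or a subset
of $\R$, and let $m\ge1$. For $0\le i\le m$ we are given a distribution $\mathcal D_i$ on
$\mathcal X\times\mathcal Y$ and a measurable loss $\ell_i:\R\times\mathcal Y\to\R$. A Borel
predictor $\phi:\mathcal X\to\R$ has risks, constraint vector and \emph{risk vector}
\[
\Risk_i(\phi)\triangleq\E_{\mathcal D_i}[\ell_i(\phi(X),Y)],\qquad
r(\phi)\triangleq(\Risk_i(\phi))_{i=1}^m,\qquad
\RV(\phi)\triangleq(\Risk_0(\phi),r(\phi)).
\]
Inequalities between vectors are coordinatewise. The problem over a class $\mathcal F$ is
\[
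\boxed{P^\star_{\mathcal F}\triangleq\inf\{\Risk_0(\phi):\phi\in\mathcal F,\ r(\phi)\le0\}.}
\]
Its Lagrangian and dual function, defined for all $\mu\in\R^m$, and its dual value are
\[
\Lag(\phi,\mu)\triangleq\Risk_0(\phi)+\ip{\mu}{r(\phi)},\qquad
d_{\mathcal F}(\mu)\triangleq\inf_{\phi\in\mathcal F}\Lag(\phi,\mu),\qquad
D^\star_{\mathcal F}\triangleq\sup_{\mu\ge0}d_{\mathcal F}(\mu).
\]
For concave $f:\R^m\to\R$, the superdifferential $\partial f(\mu)$ is the set of $g$ such that
$f(\nu)\le f(\mu)+\ip{g}{\nu-\mu}$ for all $\nu\in\R^m$.

\subsection{Dual ERM}

Let $\HK$ be an RKHS of Borel functions with kernel $K$, and let $\mathcal B_Q$ be its closed
ball of radius $Q$ about the origin. Fix positive radii with
\[
Q_n\nearrow\infty,\qquad Q_n/\sqrt n\searrow0.
\]
A sample path $\omega$ consists of $m+1$ independent iid sequences, one from each
$\mathcal D_i$. Replacing each distribution by the empirical measure of its first $n$ samples
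defines $\widehat\Risk_{i,n}$, $\hr_n$, $\widehat\RV_n$ and $\widehat\Lag_n$. Put
\[
\hd_n(\mu)\triangleq\inf_{\phi\in\Bn}\widehat\Lag_n(\phi,\mu),\qquad
\widehat\Phi_n(\mu)\triangleq\argmin_{\phi\in\Bn}\widehat\Lag_n(\phi,\mu),\qquad
\widehat D^\star_n\triangleq\sup_{\mu\ge0}\hd_n(\mu).
\]
Dual empirical risk minimization (DERM) is the following rule.

\begin{definition}[DERM Selection]
A sequence $(\hmu_n,\nabla_n,\hphi_n)_n$ is a \emph{DERM selection} if, for each $n$ at which
$\hd_n$ has a maximizer on $\R^m_+$,
\begin{gather}
\hmu_n\in\argmax_{\mu\ge0}\hd_n(\mu),\quad
\nabla_n\in\partial\hd_n(\hmu_n),\quad \nabla_n\le0,\quad \ip{\hmu_n}{\nabla_n}=0,\quad
\hphi_n\in\widehat\Phi_n(\hmu_n),\label{eq:kkt}\\
\|\hr_n(\hphi_n)-\nabla_n\|_\infty\le\|\hr_n(\psi)-\nabla_n\|_\infty+1/n
\quad\text{for all }\psi\in\widehat\Phi_n(\hmu_n).\label{eq:tie}
\end{gather}
\end{definition}

\noindent Such selections exist and can be made from the data alone
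(Appendix~\ref{app:exist}).

\subsection{Universal Learnability under Constraints}

\begin{definition}[Agnostic Universal PACC Learnability]\label{def:pacc}
A class $\mathcal F$ is \emph{agnostically universally PACC} (probably approximately correct
with constraints) \emph{learnable} if some rule mapping the samples to $\hphi_n\in\mathcal F$
has the following property. Given $\eps>0$, $\delta\in(0,1)$ and a tuple
$\{\mathcal D_i\}_i$, for all sufficiently large $n$,
\[
\Pr\Bigl(\Risk_0(\hphi_n)\le P^\star_{\mathcal F}+\eps\ \text{ and }\
\max_{i\ge1}\Risk_i(\hphi_n)\le\eps\Bigr)\ge1-\delta.
\]
\end{definition}

\noindent We adopt two conventions that are implicit in \cite{RPK}. When learnability is
asserted under hypotheses on the distributions, the tuples range over those satisfying the
hypotheses. The quantities appearing inside probabilities, namely uniform deviations over balls
and risks of the selected predictor, are taken to be measurable.

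\section{Universal Learnability of Dense RKHSs}\label{sec:main}

\subsection{Standing Assumptions}

Let $\mathcal D_{\mathcal X,i}$ be the feature marginal of $\mathcal D_i$, let
$\Mix\triangleq\frac1{m+1}\sum_{i=0}^m\mathcal D_{\mathcal X,i}$, and let $\widehat\Mix_n$ be
the same average of the empirical marginals.

\begin{assumption}[Nonatomicity]\label{a:atom}
The measure $\Mix$ has no atoms.
\end{assumption}

\begin{assumption}[Loss Regularity]\label{a:loss}
There are $L,M>0$ such that $|\ell_i|\le M$ and $\ell_i(\cdot,y)$ is $L$-Lipschitz, for all $i$
and $y$.
\end{assumption}

\begin{assumption}[Expressivity]\label{a:dense}
We have $\sup_xK(x,x)\le\kappa^2<\infty$, and for some $1\le p<\infty$ the space $\HK$ is dense
in the \emph{envelope} $\Gen\triangleq L_p(\Mix)$.
\end{assumption}

\begin{assumption}[Slater's Condition]\label{a:slater}
Some $\phi^{\mathrm{sl}}\in\HK$ satisfies $\max_{i\ge1}\Risk_i(\phi^{\mathrm{sl}})\le-\xi<0$.
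Its norm is denoted by $Q_{\mathrm{sl}}$.
\end{assumption}

\noindent From now on we abbreviate
\begin{gather*}
P^\star\triangleq P^\star_{\HK},\qquad d\triangleq d_{\HK},\qquad
\Sd\triangleq\argmax_{\mu\ge0}d(\mu),\qquad
\Phi(\mu)\triangleq\argmin_{\phi\in\HK}\Lag(\phi,\mu),\\
C\triangleq4M/\xi,\qquad \Lambda\triangleq\{\mu\ge0:\|\mu\|_1\le C\}.
\end{gather*}

\subsection{The Gap, the Tikhonov Radius and the Recovery Condition}

\begin{definition}[Closure--Realization Gap and Tikhonov Radius]
For $\mu\in\Sd$ and $\eps>0$,
\begin{gather*}
\gap(\mu)\triangleq\sup_{g\in\partial d(\mu)}\ \inf_{\phi\in\Phi(\mu)}\|r(\phi)-g\|_\infty,
\qquad \gap(\Sd)\triangleq\sup_{\mu\in\Sd}\gap(\mu),\\
T(\eps)\triangleq\sup_{\nu\in\Lambda}\
\inf\{\|\phi\|_{\HK}:\phi\in\HK,\ \Lag(\phi,\nu)\le d(\nu)+\eps\}.
\end{gather*}
\end{definition}

\noindent In \cite{RPK}, the numbers $C$ and $T(\eps)$ are written $C_\mu$ and $Q_\eps$. The
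guarantees on the predictor use one more hypothesis.

\begin{assumption}[Empirical Recovery]\label{a:rec}
(a) $\Phi(\mu)\ne\emptyset$ for all $\mu\in\Sd$.
(b) On an event $\Ofbl$ of probability one, the following holds. If $n_k\uparrow\infty$, and
$\mu_k\in\Lambda$ are maximizers of $\hd_{n_k}$ on $\R^m_+$ with $\mu_k\to\mu\in\Sd$, then
\[
\inf_{\psi\in\widehat\Phi_{n_k}(\mu_k)}\|\psi-\phi\|_{L_1(\widehat\Mix_{n_k})}\longrightarrow0
\qquad\text{for every }\phi\in\Phi(\mu).
\]
\end{assumption}

\subsection{Main Theorem}

\noindent\textbf{Standing notation.} Let $c\triangleq\max\{2\kappa,\sqrt2\}$.\footnote{In
\cite{RPK}, $c$ is an unspecified constant independent of $n$, $m$, $\delta$ and the
distributions. It has to absorb $\kappa$, which does not otherwise appear in $\Delta_n$. Our
proof works for any $c$ for which \eqref{eq:routine} holds.} For $\delta\in(0,1)$ put
$\nuc\triangleq\lceil1/\delta\rceil+1$ and
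\begin{gather*}
\Delta_n\triangleq c\Biggl(\frac{LQ_n}{\sqrt n}+M\sqrt{\frac{2\log((m+1)n)}{n}}\Biggr),\\
\Ouc\triangleq\Bigl\{\sup_{\phi\in\Bn}\|\widehat\RV_n(\phi)-\RV(\phi)\|_\infty\le\Delta_n
\text{ for all }n\ge\nuc\Bigr\},\qquad
\Omega^\star(\delta)\triangleq\Ouc\cap\Ofbl.
\end{gather*}
For $0<\theta<4cM$, with $b\triangleq16c^2M^2/\theta^2$, let
\[
\nrad(\theta,\delta)\triangleq\max\Bigl\{\nuc,\
\min\bigl\{n:\tfrac{Q_n}{\sqrt n}\le\tfrac{\theta}{2cL}\bigr\},\
\lceil b\log(m+1)\rceil,\ \lceil4b\log(2b)\rceil\Bigr\},
\]
and let $\nrad(\theta,\delta)\triangleq\nrad(2cM,\delta)$ for $\theta\ge4cM$. Clearly
$\Delta_n\to0$, and Appendix~\ref{app:uc} checks that
\begin{equation}\label{eq:routine}
\Pr(\Ouc)\ge1-\delta,\qquad \Delta_n\le\theta\ \text{ for all }n\ge\nrad(\theta,\delta).
\end{equation}
Finally, set
\begin{align*}
n_0&\triangleq\max\bigl\{\nrad(\xi/2,\delta),\ \min\{n:Q_n\ge Q_{\mathrm{sl}}\}\bigr\},\\
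n^{\mathrm{val}}(\eps,\delta)&\triangleq\max\bigl\{n_0,\ \min\{n:Q_n\ge T(\eps/2)\},\
\nrad\bigl(\tfrac{\eps}{2(1+C)},\delta\bigr)\bigr\}.
\end{align*}

\begin{theorem}[Rahimi, Pougkakiotis and Kalogerias]\label{thm:main}
Suppose Assumptions~\ref{a:atom}--\ref{a:slater} hold, and for (ii)--(vi) also
Assumption~\ref{a:rec}. Fix $\eps>0$, $\delta\in(0,1)$ and any DERM selection.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item \textbf{Optimal value.} We have
$P^\star_{\HK}=D^\star_{\HK}=P^\star_{\Gen}=D^\star_{\Gen}$. On $\Ouc$,
\[
|\widehat D^\star_n-P^\star|\le\eps\qquad\text{for all }n\ge n^{\mathrm{val}}(\eps,\delta).
\]
This threshold is finite, and involves the distributions only through $\xi$,
$Q_{\mathrm{sl}}$ and $T(\eps/2)$.

\item \textbf{Subsequences.} For each $\omega\in\Omega^\star(\delta)$ there is a subsequence,
depending only on $\omega$ and $(\hmu_n,\nabla_n)_n$, along which $\hmu_{n_k}\to\mu\in\Sd$,
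$\nabla_{n_k}\to g\in\partial d(\mu)$, and
\[
\limsup_k\Risk_i(\hphi_{n_k})\le\gap(\mu)\ \ (i\ge1),\qquad
\limsup_k\Risk_0(\hphi_{n_k})\le P^\star+C\gap(\mu).
\]

\item \textbf{Full sequence.} For each $\omega\in\Omega^\star(\delta)$ there is
$N(\omega,\eps)$ such that all $n\ge N(\omega,\eps)$ satisfy
\begin{equation}\label{eq:goal}
\Risk_i(\hphi_n)<\gap(\Sd)+\eps\ \ (i\ge1),\qquad
\Risk_0(\hphi_n)<P^\star+C\gap(\Sd)+\eps.
\end{equation}

\item \textbf{Deterministic threshold.} For each $\delta_1\in(0,1)$ there is a nonrandom
$\widetilde n$ such that, with probability at least $1-\delta-\delta_1$, \eqref{eq:goal} holds
simultaneously for all $n\ge\widetilde n$.

\item \textbf{Unique dual optimum.} If $\Sd=\{\mu\}$, then the whole sequence $\hmu_n$
converges to $\mu$ on $\Omega^\star(\delta)$, and (iii) and (iv) hold with the constant
$\gap(\mu)$.

\item \textbf{Exact PACC.} If $\gap(\Sd)=0$, there is a nonrandom $\widetilde n$ such that
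\[
\Pr\Bigl(\Risk_0(\hphi_n)<P^\star+\eps\text{ and }\max_{i\ge1}\Risk_i(\hphi_n)<\eps
\text{ for all }n\ge\widetilde n\Bigr)\ge1-\delta.
\]
Hence both $\HK$ and $\Gen$ are agnostically universally PACC learnable, by a proper learner.
\end{enumerate}
\end{theorem}

The proof uses Assumption~\ref{a:rec} and the rule \eqref{eq:tie} in a single step. Omitting
that step gives the following complement.

\begin{corollary}[Learning without recovery]\label{cor:smooth}
Under Assumptions~\ref{a:atom}--\ref{a:slater} alone, parts (ii)--(vi) hold for every sequence
satisfying \eqref{eq:kkt}, with $\Ouc$ in place of $\Omega^\star(\delta)$ and the
$\|\cdot\|_\infty$-diameter of $\partial d(\mu)$ in place of $\gap(\mu)$. In particular, the
conclusion of (vi) holds if $d:\R^m\to\R$ is differentiable at each point of $\Sd$, even when
the population Lagrangian has no minimizer.
\end{corollary}

\section{Proofs}\label{sec:proofs}

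Assumptions~\ref{a:atom}--\ref{a:slater} are in force throughout this section.

\subsection{Problem Representation}

Our main object is the closed set of risk vectors
\[
\Img\triangleq\overline{\RV(\HK)}\subseteq[-M,M]^{m+1}.
\]
We record two elementary bounds. First, the losses are Lipschitz and each marginal is at most
$m+1$ times the mixture, so
\begin{equation}\label{eq:lip}
\|\RV(\phi)-\RV(\psi)\|_\infty\le(m+1)L\,\|\phi-\psi\|_{L_1(\Mix)},
\end{equation}
and the same holds with $\widehat\RV_n$ and $\widehat\Mix_n$. Second, $d$ and $\hd_n$ are infima
of affine functions whose coefficients lie in $[-M,M]$. They are therefore finite, concave and
$M$-Lipschitz for $\|\cdot\|_1$ on $\R^m$. Taking $\nu=\mu\pm e_i$ in the supergradient
inequality shows that their supergradients lie in $[-M,M]^m$.

\begin{lemma}[Random splicing]\label{lem:convex}
The set $\Img$ contains $\RV(\Gen)$ and is convex.
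\end{lemma}

\begin{proof}
The inclusion follows from density and \eqref{eq:lip}, since
$\|\cdot\|_{L_1(\Mix)}\le\|\cdot\|_{L_p(\Mix)}$.

Let $\eta>0$. Points have $\Mix$-mass zero, so each lies in an open ball of mass at most $\eta$,
and countably many of these balls cover $\mathcal X$. Make them disjoint, and merge a tail of
total mass at most $\eta$ into one cell. This gives a finite Borel partition $(A_k)$ of
$\mathcal X$ with $a_{ik}\triangleq\mathcal D_{\mathcal X,i}(A_k)\le(m+1)\eta$.

Given $\phi,\psi\in\HK$, define $\chi\in\Gen$ to be $\phi$ or $\psi$ on each cell, according to
independent fair coins. The mean of $\RV(\chi)$ is $z\triangleq\frac12(\RV(\phi)+\RV(\psi))$.
Each $\Risk_i(\chi)$ is a sum of independent contributions from the cells, and the $k$th has
absolute value at most $Ma_{ik}$. Adding variances and using $\sum_ka_{ik}=1$,
\[
\E\|\RV(\chi)-z\|_2^2\le M^2\sum_{i,k}a_{ik}^2\le M^2(m+1)^2\eta.
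\]
Every outcome $\RV(\chi)$ lies in the closed set $\Img$, and $\eta$ is arbitrary, so $z\in\Img$.
By taking limits, $\Img$ contains the midpoint of any two of its points. A closed set with this
property is convex.
\end{proof}

\subsection{Optimality-Related Lemmata}

\begin{lemma}[Strong duality]\label{lem:duality}
We have $P^\star_{\HK}=D^\star_{\HK}=P^\star_{\Gen}=D^\star_{\Gen}$.
\end{lemma}

\begin{proof}
The problem is feasible, so $P^\star\in[-M,M]$. By the definition of $P^\star$, the set
$U\triangleq(-\infty,P^\star)\times(-\infty,0)^m$ misses $\RV(\HK)$. Being open, it also misses
$\Img$. Disjoint nonempty convex sets in Euclidean space can be separated
\cite[Theorem~11.3]{Roc}, so some nonzero $\lambda=(\lambda_0,\dots,\lambda_m)$ satisfies
\[
\ip{\lambda}{z}\ge\sup_{u\in U}\ip{\lambda}{u}\qquad\text{for all }z\in\Img.
\]
Finiteness of the supremum forces $\lambda\ge0$, and the supremum then equals
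$\lambda_0P^\star$. If $\lambda_0=0$, the point $z=\RV(\phi^{\mathrm{sl}})$ violates the
inequality. We may thus scale to $\lambda=(1,\mu)$ with $\mu\ge0$. Since
$\RV(\Gen)\subseteq\Img$, we get $P^\star\le d_{\Gen}(\mu)\le D^\star_{\Gen}$. On the other
hand, weak duality and $\HK\subseteq\Gen$ place both $D^\star_{\HK}$ and $P^\star_{\Gen}$ above
$D^\star_{\Gen}$ and below $P^\star$.
\end{proof}

\begin{lemma}[Approximation of the dual]\label{lem:net}
The radius $T(\eps)$ is finite for every $\eps>0$. Moreover, on $\Ouc$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $\hd_n\to d$ uniformly on bounded subsets of $\R^m$;
\item if $n\ge\nuc$ and $Q_n\ge T(\eps)$, then $|\hd_n-d|\le\eps+(1+C)\Delta_n$ on $\Lambda$;
\item if $n\ge n_0$, then $d$ and $\hd_n$ have maximizers on $\R^m_+$, all of which lie in
$\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $d_n\triangleq d_{\Bn}$, so that $d_n\ge d$. On $\Ouc$, for $n\ge\nuc$,
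\begin{equation}\label{eq:est}
|\hd_n(\mu)-d_n(\mu)|\le(1+\|\mu\|_1)\Delta_n\qquad(\mu\in\R^m).
\end{equation}

(a) Let $\eta>0$. The bounded set $\RV(\HK)$ has a finite $\eta$-net
$\RV(\phi_1),\dots,\RV(\phi_J)$ for $\|\cdot\|_\infty$. Once $\Bn$ contains
$\phi_1,\dots,\phi_J$,
\[
0\le d_n(\mu)-d(\mu)\le(1+\|\mu\|_1)\eta\qquad(\mu\in\R^m).
\]
With \eqref{eq:est} this proves (a). For $\eta<\eps/(1+C)$ and any such $n$, it also gives
$T(\eps)\le Q_n<\infty$.

(b) Let $\mu\in\Lambda$ and $\tau>0$. Some $\phi$ of norm at most $Q_n+\tau$ has
$\Lag(\phi,\mu)\le d(\mu)+\eps$. Scaling it into $\Bn$ moves it by at most $\tau$ in $\HK$,
hence by at most $\kappa\tau$ at every point. Thus
$d_n(\mu)\le d(\mu)+\eps+(1+C)L\kappa\tau$. Let $\tau\to0$ and apply \eqref{eq:est}.

(c) For $n\ge n_0$ we have $\phi^{\mathrm{sl}}\in\Bn$ and $\Delta_n\le\xi/2$. Testing either
$f\in\{d,\hd_n\}$ with $\phi^{\mathrm{sl}}$ gives
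\[
f(\mu)\le M-\tfrac\xi2\|\mu\|_1<-M\le f(0)\qquad(\mu\in\R^m_+\setminus\Lambda).
\]
The claim follows because $f$ is continuous and $\Lambda$ is compact.
\end{proof}

\subsection{The Feasibility Lemma}

Fix $\omega\in\Ouc$. By Lemma~\ref{lem:net}(c) and the bound on supergradients, the vectors
\[
w_n\triangleq\bigl(\hmu_n,\ \nabla_n,\ \Risk_0(\hphi_n),\ r(\hphi_n)\bigr),\qquad n\ge n_0,
\]
lie in the compact set $\Lambda\times[-M,M]^{2m+1}$.

\begin{lemma}[Cluster points of DERM]\label{lem:cluster}
Let $(\mu,g,t,s)$ be a cluster point of $(w_n)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item We have $\mu\in\Sd$, $g\in\partial d(\mu)$, $\max_is_i\le\|s-g\|_\infty$ and
$t\le P^\star+C\|s-g\|_\infty$.
\item If Assumption~\ref{a:rec} holds and $\omega\in\Ofbl$, then $\|s-g\|_\infty\le\gap(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All limits are taken along a subsequence on which $w_n\to(\mu,g,t,s)$. Since $\Delta_n\to0$, we
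also have $\widehat\RV_n(\hphi_n)\to(t,s)$. By Lemma~\ref{lem:net}(a) and the continuity of $d$,
$\hd_n(\hmu_n)\to d(\mu)$.

(a) In the limit, the last four conditions in \eqref{eq:kkt} become
\begin{equation}\label{eq:limit}
d(\nu)\le d(\mu)+\ip{g}{\nu-\mu}\ \ (\nu\in\R^m),\qquad g\le0,\qquad\ip{\mu}{g}=0,\qquad
t+\ip{\mu}{s}=d(\mu).
\end{equation}
The first says that $g\in\partial d(\mu)$. The first three give $d(\nu)\le d(\mu)$ for all
$\nu\ge0$, so $\mu\in\Sd$, and $d(\mu)=P^\star$ by Lemma~\ref{lem:duality}. Hence
\[
s\le s-g,\qquad t=P^\star-\ip{\mu}{s-g},
\]
and both bounds follow because $\|\mu\|_1\le C$.

(b) Let $\phi\in\Phi(\mu)$. Assumption~\ref{a:rec} supplies $\psi_n\in\widehat\Phi_n(\hmu_n)$
with $\|\psi_n-\phi\|_{L_1(\widehat\Mix_n)}\to0$. Since $\phi\in\Bn$ for large $n$, we have
$\hr_n(\phi)\to r(\phi)$, and the empirical form of \eqref{eq:lip} gives
$\hr_n(\psi_n)\to r(\phi)$. In the limit, \eqref{eq:tie} with $\psi=\psi_n$ becomes
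\[
\|s-g\|_\infty\le\|r(\phi)-g\|_\infty.
\]
The infimum of the right side over $\phi\in\Phi(\mu)$ is at most $\gap(\mu)$, because
$g\in\partial d(\mu)$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} The identity is Lemma~\ref{lem:duality}. The threshold is finite by
Lemma~\ref{lem:net}, and its formula shows how it depends on the distributions. For
$n\ge n^{\mathrm{val}}(\eps,\delta)$, Lemma~\ref{lem:net}(c), Lemma~\ref{lem:net}(b) and
\eqref{eq:routine} give in turn
\[
|\widehat D^\star_n-P^\star|=\bigl|\max_\Lambda\hd_n-\max_\Lambda d\bigr|
\le\eps/2+(1+C)\Delta_n\le\eps.
\]

\emph{Parts (ii) and (iii).} On $\Omega^\star(\delta)$, Lemma~\ref{lem:cluster} shows that
every cluster point $(\mu,g,t,s)$ of $(w_n)$ satisfies
\[
\mu\in\Sd,\qquad g\in\partial d(\mu),\qquad \max_is_i\le\gap(\mu),\qquad
t\le P^\star+C\gap(\mu).
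\]
For a bounded sequence in Euclidean space, the upper limit of any one coordinate is attained at
a cluster point. Applying this along a subsequence on which $(\hmu_n,\nabla_n)$ converges gives
(ii). Applying it to the whole sequence, with $\gap(\mu)\le\gap(\Sd)$, gives (iii).

\emph{Part (iv).} Let $E_N$ be the event that \eqref{eq:goal} holds for all $n\ge N$. These
events increase, and by (iii) their union contains $\Omega^\star(\delta)$. So
$\lim_N\Pr(E_N)\ge1-\delta$, and some $\widetilde n$ has
$\Pr(E_{\widetilde n})\ge1-\delta-\delta_1$.

\emph{Part (v).} The bounded sequence $(\hmu_n)_{n\ge n_0}$ has $\mu$ as its only cluster
point, and $\gap(\Sd)=\gap(\mu)$.

\emph{Part (vi).} Apply (iv) with both confidence parameters equal to $\delta/2$. A DERM
selection can be made from the data alone, its output lies in $\HK\subseteq\Gen$, and
$P^\star_{\Gen}=P^\star$. Thus Definition~\ref{def:pacc} is met for both classes.
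\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Lemma~\ref{lem:cluster}(a) and \eqref{eq:limit} used neither \eqref{eq:tie} nor
Assumption~\ref{a:rec}. At a cluster point, the inequality $d(\nu)\le\Lag(\hphi_n,\nu)$ becomes
$d(\nu)\le t+\ip{\nu}{s}=d(\mu)+\ip{s}{\nu-\mu}$. So both $s$ and $g$ lie in $\partial d(\mu)$,
and $\|s-g\|_\infty$ is at most the diameter of that set. Use this bound instead of
Lemma~\ref{lem:cluster}(b) in the preceding proof. The diameter is zero wherever $d$ is
differentiable.
\end{proof}

\section{Conclusion}

The learnability theorem of \cite{RPK} rests on two properties of the set of risk vectors. Its
closure is convex, which removes the duality gap. It is also bounded and finite-dimensional, so
growing balls approximate it uniformly and the conditions defining DERM pass to the limit.

\medskip\noindent\textbf{Limitations}
\begin{enumerate}[itemsep=2pt]
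\item \emph{The predictor thresholds are not explicit.} As in \cite{RPK}, the index
$\widetilde n$ in (iv) and (vi) is obtained for a fixed instance and a fixed selection, with no
rate.
\item \emph{Only the main theorem is treated.} We have not revisited the rates under a source
condition, the lower bound or the examples in \cite{RPK}. None of them is needed for
Theorem~\ref{thm:main}.
\end{enumerate}

\appendix
\section{On the Standing Notation}\label{app}

\subsection{The uniform convergence bounds}\label{app:uc}

We verify \eqref{eq:routine} from three textbook facts
\cite[Theorem~3.3, Lemma~5.7, Theorem~6.12]{MRT}. They concern the Rademacher complexity
$\mathfrak R_n(F)\triangleq\E\sup_{f\in F}\frac1n\sum_j\sigma_jf(Z_j)$, where the $Z_j$ are iid
and the $\sigma_j$ are independent fair signs.
\begin{itemize}[itemsep=1pt]
\item If the functions in $F$ take values in $[-M,M]$, then with probability at least
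$1-\alpha$,
\[
\sup_{f\in F}\Bigl(\E f-\frac1n\sum_jf(Z_j)\Bigr)\le2\mathfrak R_n(F)+M\sqrt{2\log(1/\alpha)/n}.
\]
\item Composing a class of predictors with an $L$-Lipschitz loss multiplies $\mathfrak R_n$ by
at most $L$.
\item Kernel balls satisfy $\mathfrak R_n(\mathcal B_Q)\le\kappa Q/\sqrt n$.
\end{itemize}
Apply these to the $2(m+1)$ classes $\pm\ell_i\circ\Bn$ with $\alpha=((m+1)n)^{-2}$. By the
choice of $c$, each resulting bound is at most $\Delta_n$. The probability that one of them
fails at size $n$ is at most $2(m+1)\alpha\le n^{-2}$, and
$\sum_{n\ge\nuc}n^{-2}\le1/(\nuc-1)\le\delta$. This is the first claim.

For the second claim it suffices to treat $\theta<4cM$. Let $n\ge\nrad(\theta,\delta)$. The
first term of $\Delta_n$ is at most $\theta/2$, since $Q_n/\sqrt n$ is nonincreasing. Also
$\log(m+1)\le n/b$ and $\log n\le\log(2b)+n/(2b)\le n/b$. The second term is therefore at most
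$2cM/\sqrt b=\theta/2$.

\subsection{Existence of DERM selections}\label{app:exist}

If $\hd_n$ has no maximizer on $\R^m_+$, return $\hphi_n=0$. Otherwise let $\hmu_n$ be one.
When a concave function that is finite on $\R^m$ attains its maximum over a convex set, some
supergradient at that point is normal to the set \cite[Theorem~27.4]{Roc}. For the orthant,
normality means $\nabla_n\le0$ and $\ip{\hmu_n}{\nabla_n}=0$.

Next, let $V$ be the span of the functions $K(\cdot,x)$ over the sampled inputs $x$. Orthogonal
projection onto $V$ preserves the values at these inputs and does not increase the norm. Hence a
minimizer of the continuous function $\widehat\Lag_n(\cdot,\hmu_n)$ on the compact set
$\Bn\cap V$ belongs to $\widehat\Phi_n(\hmu_n)$. This set is thus nonempty, and \eqref{eq:tie}
asks only for an element that comes within $1/n$ of a finite infimum. None of these choices
involves the population distributions.

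\end{document}
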